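# Safety Amplification for Statistical Model Predictive Shielding via Online Gaussian Isoperimetry

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A statistical shield lets a learned policy act only when simulated rollouts show that a backup policy could recover afterwards. Certifying a failure probability of $\epsilon$ this way takes about $1/\epsilon$ rollouts. We show that it suffices to certify a constant failure probability under a stricter test. The backup policy can then be amplified at run time, using a number of rollouts polynomial in $\log(1/\epsilon)$, the recovery horizon, and the disturbance dimension. The policy is an arbitrary black box, but disturbances must be observable after each step. For nonlinear plants with Gaussian disturbances, the test asks each rollout for a robustness certificate of radius $O(\sqrt{\log(1/\epsilon)})$. For linear plants with convex constraints, it only inflates the simulated noise, and the guarantee extends to all disturbances whose entries form a bounded martingale difference sequence. Given an invariant terminal set, we obtain a shield that is safe for an infinite horizon with probability $1-\epsilon$ and whose check at time $t$ uses $O(\log(t/\epsilon))$ rollouts. Our main tool is an online algorithm that attains the Gaussian isoperimetric bound, up to a chosen slack, with polynomially many membership queries.**

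## I. Introduction

A shield protects a robot from its learned policy by switching to a backup policy while recovery is still possible. Bastani, Li, and Xu [1] proposed deciding when to switch by simulation. Their algorithm, statistical model predictive shielding (SMPS), samples disturbances, applies the learned action followed by the backup policy, and accepts the action if every rollout recovers. The policies are only ever evaluated, so they can be neural networks or any other programs.

The cost of this generality is the sample size. A risk of $\epsilon$ per step requires about $1/\epsilon$ rollouts per step. For a lifetime guarantee, SMPS uses on the order of $t^2\log t/\epsilon$ rollouts at time $t$. Safety targets such as $10^{-9}$ are therefore out of reach.

A familiar shortcut is to test under harsher conditions and extrapolate, for instance by tripling the noise. For black-box policies this is unsound. A policy that misbehaves only when the noise is small passes the harsh test and then fails in deployment.

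We show that the extrapolation becomes sound if we change how the policy is run. We never show the policy the true disturbances. Instead, we construct *shadow* disturbances on which it succeeds, and derive the real actions from its responses. The shadows must be built online, must stay close to the true disturbances, and must work even in events too rare to appear in any simulation.

*a) Contributions:* Let $\Phi$ be the standard normal distribution function, and let $n$ be the recovery horizon times the disturbance dimension. Below, $\eta,\delta>0$ are slack parameters. For fixed $a$, all costs are polynomial in $n$, $1/\eta$, and $\log(1/\delta)$. The control results assume that each disturbance is observed after its step.

1. **Online isoperimetry (Theorem V.1).** Given membership queries to any set of Gaussian measure at least $\Phi(a)$, we move a Gaussian vector by at most $r$, one coordinate at a time, and land in the set with probability at least $\Phi(a+r-\eta)-\delta$. For half-spaces, no algorithm can exceed $\Phi(a+r)$, even offline.
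2. **Nonlinear plants (Theorem V.4).** With Gaussian disturbances, suppose a fraction $\Phi(a)$ of rollouts carry a robustness certificate of radius $r$. We then recover with probability at least $\Phi(a+r-\eta)-\delta$. The certificate needs no regularity of the policy.
3. **Stress testing (Theorem V.6).** For a linear plant with convex constraints, suppose the policy recovers with probability $\Phi(a)$, $a\ge2\eta$, under $\lambda>1$ times the true Gaussian noise. An average of three copies of it then recovers with probability at least $\Phi(\lambda(a-\eta))-\delta$ under the true noise. Variants handle bounded martingale differences of unknown law, and adversarial disturbances of bounded energy.
4. **Shielding (Corollary IV.3, Theorem VI.1).** In settings 2 and 3, an invariant terminal set yields lifetime safety with a logarithmic number of rollouts per check. In setting 2 and in high dimension, the tradeoff between radius and rollouts per check is optimal up to polylogarithmic factors.

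These gains have a price. Our tests can reject actions that SMPS would accept. Also, the amplifier's cost during recovery is a high-degree polynomial in $n$, whereas the sample size of SMPS does not depend on $n$. The results are theoretical, and we report no experiments.

*b) Example:* Consider a drone with linear dynamics and Gaussian disturbances, flying through a convex corridor with a neural backup policy. To certify risk $10^{-9}$ at confidence $1-10^{-9}$, SMPS needs about $2\times10^{10}$ rollouts. Suppose instead that the policy recovers with probability at least $\Phi(2)\approx97.7\%$ at three times the true noise. Our check certifies this bound at the same confidence with about $1.1\times10^4$ rollouts. As the slacks shrink, the risk bound of the amplified policy approaches $1-\Phi(6)\approx10^{-9}$.

## II. Background & Related Work

Write $\bar\Phi=1-\Phi$, and let $\varphi$ be the standard normal density and $\gamma$ the standard Gaussian measure in any dimension. Norms are Euclidean or operator norms. All sets and maps are Borel. We use two classical results.

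**Theorem II.1** (Gaussian isoperimetry [2, 3])**.** *If $E_\rho$ is the closed $\rho$-neighborhood of $E\subseteq\mathbb R^k$, then $\gamma(E_\rho)\ge\Phi(\Phi^{-1}(\gamma(E))+\rho)$.*

**Theorem II.2** (Shift inequality [4])**.** *For $E\subseteq\mathbb R^k$, $\zeta\in\mathbb R^k$, and $g\sim\gamma$, we have $\mathbb P(g+\zeta\in E)\le\Phi(\Phi^{-1}(\gamma(E))+\|\zeta\|)$.*

Sampling-based shields use sample sizes polynomial in $1/\epsilon$ [1, 5, 6], while other probabilistic shields work from an explicit model [7]. Rare-event simulation [8] can be much faster in practice, but it has no such guarantee for arbitrary black-box policies. Tube-based methods [5, 9] track a nominal trajectory, and the tube must absorb the whole disturbance, whose norm is about $\sqrt n$. Our tracking law absorbs only a mismatch of norm $r$, and the policy handles the rest. Storing a verified plan for later use is standard in predictive safety filters [10].

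For a convex set $C$ with $\gamma(C)\ge\Phi(a)>1/2$, Landau and Shepp [11] showed that $\gamma(\lambda C)\ge\Phi(\lambda a)$ for $\lambda\ge1$. Nemirovski and Shapiro [12] used noise inflation to certify static convex decisions with polylogarithmically many samples. This does not apply to a black-box feedback policy, whose success set need not be convex. Theorem V.6 gives a causal, algorithmic counterpart. Interpolating controls is a classical device for linear plants [13]. Theorem II.2 also underlies randomized smoothing [14], which has been applied to controllers under energy-bounded shifts [15]. There the guarantee weakens as the shift grows, whereas Theorem V.6(iii) raises it to $1-\delta$.

The closest algorithmic work concerns computational concentration of measure. Etesami, Mahloujifar, and Mahmoody [16] move a random point into a set of measure $p$, online, in time polynomial in $n/(p\epsilon)$, where $\epsilon$ is the failure probability. They treat the Hamming metric and the Gaussian $\ell_1$ metric. Beigi, Etesami, Mahmoody, and Najafi [17] treat the Gaussian Euclidean metric, and obtain expected squared distance $O(\log(1/p))$ in expected time polynomial in $n/p$. To our knowledge, Theorem V.1 is the first such result with the sharp isoperimetric profile, and the first with cost polylogarithmic in $1/\epsilon$.

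Like these works, we steer by estimated conditional probabilities, an idea that goes back to the method of conditional expectations [18]. Reducing isoperimetry to two dimensions is standard tensorization [19]. Theorem V.2 makes the classical Steinhaus pigeonhole argument causal.

## III. Problem Formulation

Consider $x_{t+1}=f(x_t,u_t,w_t)$, with actions in a convex set $\mathcal U$ and disturbances $w_t\in\mathbb R^d$. We are given a safe set $\mathcal X_{\text{safe}}$ and deterministic black-box policies $\hat\pi$ (learned) and $\pi_{\text{backup}}$. The disturbances are independent of the controller's randomness, and follow one of two models:

- **(G)** The $w_t$ are i.i.d. standard Gaussian vectors.
- **(B)** The scalar entries of $w_0,w_1,\ldots$, listed in order, lie in $[-1,1]$ and each has mean zero given the preceding ones. Their law is otherwise unknown.

Scale factors are absorbed into $f$. So are invertible coordinatewise transformations, so (G) also covers uniform noise on a box.

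**Assumption III.1.** We can simulate $f$ on any chosen disturbance, and $w_t$ is known after step $t$.

For additive noise, $w_t$ can be read off from consecutive states.

**Assumption III.2.** A policy $\pi_{\text{inv}}$ keeps a set $\mathcal X_{\text{inv}}\subseteq\mathcal X_{\text{safe}}$ invariant under all disturbances that can occur, and $x_0\in\mathcal X_{\text{inv}}$.

Under (B), this is an ordinary robust invariant set. Under (G), it requires, for example, that the noise saturates or that the robot can park. Section V does not need invariance.

Fix a horizon $N$ and let $n=dN$. A *plan* chooses $N$ actions, each as a possibly randomized function of the earlier disturbances. The *base plan* $\pi_x:\mathbb R^n\to\mathcal U^N$ starts at $x$, applies $\hat\pi$ once, and then applies $\pi_{\text{backup}}$.

**Definition III.3.** A pair $(\vec u,\vec w)\in\mathcal U^N\times\mathbb R^n$ *recovers from $x$* if the resulting $N$ states lie in $\mathcal X_{\text{safe}}$ and the last lies in $\mathcal X_{\text{inv}}$. The set of such pairs is $\mathcal R_x$.

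Our goal is a shield that remains in $\mathcal X_{\text{safe}}$ forever with probability at least $1-\epsilon$. We measure cost in rollouts and treat real arithmetic as exact.

## IV. Amplified MPS

The shield relies on the following object, which we construct in Section V.

**Definition IV.1.** An *$(a,\epsilon')$-amplifier at $x$* consists of a set $S\subseteq\mathbb R^n$ and a plan whose first action is $\hat\pi(x)$. Membership in $S$ is tested by one rollout. If $\gamma(S)\ge\Phi(a)$, the plan must recover with probability at least $1-\epsilon'$.

At time $t$, Algorithm 1 uses an $(a_t,\epsilon_t)$-amplifier at the current state, where

$$\epsilon_t=\frac{\epsilon}{(t+1)(t+2)},\qquad K_t=\left\lceil\frac{12\log(1/\epsilon_t)}{\bar\Phi(a_t)}\right\rceil. \tag{1}$$

**Algorithm 1** Amplified model predictive shielding. The stored plan is initially empty.

```
procedure AMPS(x, t)
    (S, P) ← an (a_t, ε_t)-amplifier at x
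    draw K_t independent standard Gaussian vectors in R^n
    if the fraction outside S is at most (1 − Φ(a_t))/2 then
        stored ← P                       // accept the learned action
    end if
    if stored has an action left then
        return its next action, given the observed disturbances
    else
        return π_inv(x)
    end if
end procedure
```

The first action of a plan requires no search, so amplification costs nothing until a check rejects. Appendix A proves the following two results.

**Theorem IV.2.** *Under Assumptions III.1 and III.2, Algorithm 1 is safe at all times with probability at least $1-\epsilon$. Whenever $\gamma(S)\ge1-\bar\Phi(a_t)/4$, it accepts the learned action with probability at least $1-\epsilon_t$.*

**Corollary IV.3.** *Take $a_t=1$ and let $\ell_t=\log((t+2)/\epsilon)$. Under the same assumptions, the lifetime guarantee holds in each of these settings:*

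1. *model (G), with a certifier (Definition V.3) of radius $O(\sqrt{\ell_t})$;*
2. *model (G), with a convex set $\mathcal C\subseteq\mathcal R_x$ and simulated noise inflated by $O(\sqrt{\ell_t})$;*
3. *model (B), with such a set and simulated Gaussian noise of scale $O(\sqrt{\ell_t+\log n})$.*

*The check at time $t$ uses $O(\ell_t)$ rollouts. It accepts with probability at least $1-\epsilon_t$ if a rollout passes with probability at least $0.97$. Executing the plan created at time $t$ uses $\mathrm{poly}(n,\ell_t)$ rollouts.*

**Remark IV.4.** The guarantee in [1] separates a risk $\epsilon$ from a confidence $1-\delta$ over the algorithm's samples. For each fixed $x_0$, Markov's inequality gives that form if we replace $\epsilon$ by $\epsilon\delta$.

## V. Amplifying the Backup Policy

*a) Two online algorithms:* An algorithm is *online* if it writes coordinate $i$ of its outputs before reading coordinate $i+1$ of its input. Fix $\eta,\delta\in(0,1]$, a number $a$, and a set $S\subseteq\mathbb R^n$ with $\gamma(S)\ge\Phi(a)$, available only through membership queries. The notation $\tilde O$ hides powers of $\log\big(2n/(\eta\delta\Phi(a)\bar\Phi(a))\big)$.

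**Theorem V.1** (Corrector)**.** *For every $a\in\mathbb R$ and $r\ge0$, there is a randomized online algorithm $g\mapsto\tilde g$ that always satisfies $\|\tilde g-g\|\le r$ and, for $g\sim\gamma$, satisfies*

$$\mathbb P(\tilde g\notin S)\le\bar\Phi(a+r-\eta)+\delta.$$

*It makes $\tilde O\big(n^{4.5}\eta^{-5}\Phi(a)^{-8}\bar\Phi(a)^{-1}\big)$ queries.*

**Theorem V.2** (Splitter)**.** *For $a\ge\eta$, there is a randomized online algorithm $v\mapsto(y,y')$ that always satisfies $v=(y+y')/2$. For every input, even one chosen adaptively from earlier outputs,*

$$\mathbb P\big(\|v\|\le a-\eta\ \text{ and }\ \{y,y'\}\not\subseteq S\big)\le\delta.$$

*It makes $\tilde O\big(n^4\eta^{-5}\bar\Phi(a)^{-2}\big)$ queries.*

The remaining work of both algorithms is polynomial in the same quantities. The proofs are in Appendices B–D.

Both algorithms score a prefix by its conditional probability of missing $S$, slightly inflated and expressed in standard deviations. The inflation absorbs all sampling error, and no tiny probability ever has to be estimated. The corrector keeps $\Phi(\text{score}+\text{remaining radius})$ from decreasing in expectation. The splitter keeps the mean of its two scores above the norm that the adversary has left to spend.

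*b) Nonlinear plants:* A *tracking law* $\tau(\tilde w,\vec w)\in\mathcal U^N$ chooses each action from the earlier entries of a shadow sequence $\tilde w$ and the true sequence $\vec w$. Its first action is $\hat\pi(x)$. The simplest example is $\tau(\tilde w,\vec w)=\pi_x(\tilde w)$.

**Definition V.3.** A sequence $\tilde w$ is *$r$-robust* if $(\tau(\tilde w,\vec w),\vec w)\in\mathcal R_x$ whenever $\|\vec w-\tilde w\|\le r$. A *certifier of radius $r$* is a test that accepts only $r$-robust sequences.

**Theorem V.4.** *Assume (G) and Assumption III.1. Suppose a certifier of radius $r$ accepts a set $S$ with $\gamma(S)\ge\Phi(a)$. Then there is a plan, with the query cost of Theorem V.1, that fails to recover with probability at most $\bar\Phi(a+r-\eta)+\delta$.*

*Proof:* Run the corrector on $\vec w$ to obtain $\tilde w$, and apply $\tau(\tilde w,\vec w)$. This is causal because the corrector is online. Since $\|\vec w-\tilde w\|\le r$, the plan recovers whenever $\tilde w\in S$. ∎

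Smoothness of the plant gives a certifier. Suppose actions are unconstrained and $f(x,u,w)=F(x,u,\sigma w)$, where $F$ has an $L$-Lipschitz Jacobian. Let $(\tilde x_k,\tilde u_k)$ be the rollout of $\pi_x$ on $\tilde w$, and track it by

$$u_k=\tilde u_k+G_k(x_k-\tilde x_k),$$

where the gain $G_k$ depends only on the shadow's past and $\|G_k\|\le G$. Along the shadow, let $A_k=\nabla_xF+\nabla_uF\,G_k$, and let $B_k$ be the Jacobian of $F$ in its third argument. With $\Psi_{kj}=A_{k-1}\cdots A_{j+1}$, define

$$\Gamma=\max_{k\le N}\Big\|\sum_{j<k}\Psi_{kj}B_jB_j^\top\Psi_{kj}^\top\Big\|^{1/2},\qquad\Lambda=\max_{k\le N}\sum_{j<k}\|\Psi_{kj}\|.$$

**Lemma V.5.** *Suppose $m\ge0$ satisfies*

$$\sigma\Gamma r+\tfrac12L\Lambda\big((1+G^2)m^2+\sigma^2r^2\big)\le m.$$

*If the closed balls of radius $m$ around $\tilde x_1,\ldots,\tilde x_N$ lie in $\mathcal X_{\text{safe}}$, and the last lies in $\mathcal X_{\text{inv}}$, then $\tilde w$ is $r$-robust.*

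This condition has no explicit dependence on dimension and is evaluated along one rollout. It only has to hold on a fraction $\Phi(a)$ of rollouts, so no global stabilizability is assumed.

*c) Convex problems:* Suppose we can test membership in a convex set $\mathcal C\subseteq\mathcal R_x$. For a linear plant, such a set comes from requiring the states to lie in a convex safe corridor that ends in a convex subset of $\mathcal X_{\text{inv}}$. Here no certifier is needed, because copies of the policy can act as the tracking law. Define

$$S_\lambda=\{g\in\mathbb R^n:(\pi_x(\lambda g),\lambda g)\in\mathcal C\},\qquad\nu=1/\mathbb E|g_1|\approx1.25.$$

Thus $\gamma(S_\lambda)$ is the probability that the base plan succeeds under Gaussian noise of scale $\lambda$.

**Theorem V.6.** *Let $\mathcal C\subseteq\mathcal R_x$ be convex, let $a\ge2\eta$, and suppose Assumption III.1 holds. In each case below there is a plan that averages copies of $\pi_x$ and uses $\mathrm{poly}(n,1/\eta,1/\bar\Phi(a),\log(1/\delta))$ rollouts.*

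*(i) If $\lambda>1$ and $\gamma(S_\lambda)\ge\Phi(a)$, then under (G) the plan fails with probability at most*

$$\bar\Phi(\lambda(a-\eta))+\delta.$$

*(ii) If $\lambda\ge2$ and $\gamma(S_{\nu\lambda})\ge\Phi(a)$, then under every law in (B) the plan fails with probability at most*

$$M\,\bar\Phi(\lambda(a-\eta)-\eta)+\delta,\qquad M=O(n\eta^{-2}\log(2n/\delta)).$$

*(iii) If $\gamma(S_1)\ge\Phi(a)$, then against every adaptive adversary with $\|\vec w\|\le a-\eta$, the plan fails with probability at most $\delta$.*

Appendix E proves Lemma V.5 and Theorem V.6.

## VI. Optimality

*a) Amplification rates:* Consider a plant that recovers exactly when the first disturbance entry is at most $c$, whatever the actions. Taking $c=a+r$ shows that Theorem V.4 is sharp up to the slacks $\eta$ and $\delta$. Taking $c=\lambda a$ and $c=a$ shows the same for parts (i) and (iii) of Theorem V.6.

*b) Number of rollouts:* Consider a randomized check that learns about the safe set only through at most $K$ adaptive queries to a certifier of radius $r$. Call it *sound* if, on every instance, the probability of accepting and then reaching an unsafe state on that step is at most $\epsilon$. Call it *useful* if it accepts with probability at least $3/4$ when the certifier accepts every sequence.

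**Theorem VI.1.** *Assume (G). Let $\bar\Phi(b)=4\epsilon$ with $b\ge2$, and let $0\le r<b$. If $N=1$ and $d\ge9b^6$, every sound and useful check has*

$$K\ge\tfrac1{11}\,e^{(b-r)^2/2}.$$

*In any dimension, the check of Algorithm 1 with the plan of Theorem V.4 attains per-step risk $\epsilon$ using $O\big(e^{(b-r)^2/2}\log^{3/2}(1/\epsilon)\big)$ queries.*

The proof is in Appendix F. At $r=0$, both bounds are $1/\epsilon$ up to logarithms, which is the cost of SMPS. As $r$ approaches $b\approx\sqrt{2\log(1/\epsilon)}$, the cost falls to polylogarithmic. In particular, without a margin or additional structure, no black-box check can avoid the $1/\epsilon$ cost.

## VII. Conclusion

With observable disturbances and either per-rollout robustness certificates or convexity, a moderately reliable black-box backup policy can be made highly reliable at a cost polylogarithmic in the target risk. For Gaussian noise, the attainable reliability matches the classical isoperimetric and dilation bounds, even though the controller is causal and makes only polynomially many queries. The main open problems are to reduce the dependence on $n$ enough for real-time use, and to handle disturbances that are only partially observed.

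## Appendix A: Proofs of Theorem IV.2 and Corollary IV.3

Condition on everything before step $t$, and let $q=\bar\Phi(a_t)$. By the multiplicative Chernoff bounds:

- if $\gamma(S)<1-q$, the check accepts with probability at most $e^{-K_tq/8}\le\epsilon_t$;
- if $\gamma(S)\ge1-q/4$, it rejects with probability at most $e^{-K_tq/12}\le\epsilon_t$.

The second bound is the acceptance claim.

Let $E_t$ be the event that the check accepts at time $t$ and the new plan, run to completion on $w_t,\ldots,w_{t+N-1}$, would fail to recover. If $\gamma(S)<1-q$, then $E_t$ has conditional probability at most $\epsilon_t$ by the first bound. Otherwise the same holds by Definition IV.1, since the future disturbances still satisfy (G) or (B). Hence $\mathbb P(\bigcup_tE_t)\le\sum_t\epsilon_t=\epsilon$.

Suppose no $E_t$ occurs. While a plan is stored, the robot follows an initial segment of a recovering trajectory, so it is safe. If the plan runs out, the robot is in $\mathcal X_{\text{inv}}$, and $\pi_{\text{inv}}$ keeps it there until the next acceptance. The same is true before the first acceptance. This proves the theorem.

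For the corollary, apply Theorem V.4, V.6(i), or V.6(ii) with $a=1$, $\eta=1/2$, and $\delta=\epsilon_t/2$. Choose $r$ or $\lambda$ so that the first term of the failure bound is at most $\epsilon_t/2$. Since $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$, the stated sizes suffice. Finally, $1-\bar\Phi(1)/4<0.97$. ∎

## Appendix B: Scores

Set

$$q=\bar\Phi(a),\quad\beta=\frac{\eta\Phi(a)^2}{4},\quad\theta=\frac{\beta q}{2},\quad\xi=\frac{\beta}{8n},\quad c_i=e^{4\xi(n-i)}.$$

For a prefix $z\in\mathbb R^i$, let $s(z)=\theta+\mathbb P((z,g')\notin S)$, where $g'\sim\gamma$ on $\mathbb R^{n-i}$. For $i<n$, Fubini's theorem gives

$$\int s(z,x)\,d\gamma(x)=s(z).\tag{2}$$

For $s>0$, define the nonincreasing function $\psi(s)=\bar\Phi^{-1}(\min\{1,s\})\in[-\infty,\infty)$. The *score* of $z\in\mathbb R^i$ is $h(z)=\psi(c_is(z))$.

**Lemma B.1.** *(i) The empty prefix has score at least $a-\eta/2$. (ii) Every $z\in\mathbb R^n\setminus S$ has score $-\infty$. (iii) Using $J=\lceil10\log(2/\delta')/(\xi^2\theta)\rceil$ queries, we can compute $\hat h(z)$ such that, with probability at least $1-\delta'$,*

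$$\psi(e^{2\xi}c_is(z))\le\hat h(z)\le h(z).\tag{3}$$

*Proof:* (i) We have $c_0s(\varnothing)\le e^{\beta/2}(1+\beta/2)q\le e^\beta q$. It therefore suffices to show that $\bar\Phi(a-\eta/2)/\bar\Phi(a)\ge e^\beta$.

If $a\ge0$, log-concavity of $\bar\Phi$ bounds this ratio below by its value at $a=0$. That value is

$$2\Phi(\eta/2)\ge1+\eta\varphi(1/2)\ge e^{\eta/4}\ge e^\beta.$$

If $a<0$, the ratio is at least $1+(\eta/2)\varphi(|a|+1/2)$. Since $\Phi(a)\le\frac12e^{-a^2/2}$, we have

$$\varphi(|a|+1/2)\ge(2\pi)^{-1/2}e^{-a^2-1/4}\ge\Phi(a)^2.$$

The ratio is thus at least $1+2\beta\ge e^\beta$.

(ii) In this case $c_ns(z)=1+\theta>1$.

(iii) Let $\hat s$ be $\theta$ plus the fraction of $J$ independent Gaussian completions of $z$ that miss $S$. Each indicator has variance at most $s=s(z)$, and $s\ge\theta$. Bernstein's inequality gives

$$\mathbb P(|\hat s-s|>\xi s/2)\le2e^{-J\xi^2s/10}\le\delta'.$$

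Outside this event, $e^{-\xi}s\le\hat s\le e^\xi s$. So $\hat h(z)=\psi(e^\xi c_i\hat s)$ satisfies (3). ∎

## Appendix C: Proof of Theorem V.1

If $r\le\eta$, output $g$ unchanged. It misses $S$ with probability at most $\bar\Phi(a)\le\bar\Phi(a+r-\eta)$. Now assume $r>\eta$.

Let $R=\sqrt{2\log(2/(\xi\theta))}$. Cover $[-R,R]$ by adjacent closed intervals $I_1,\ldots,I_C$ of length $\ell=\eta/(2\sqrt n)$, where $C=\lceil2R/\ell\rceil$. The uncovered set has Gaussian measure at most $\xi\theta$. Let $m=\lceil\xi^{-1}\log(1/\delta')\rceil$, and choose $\delta'$ so that $C(m+1)\delta'\le\delta/n$. This is possible with $\log(1/\delta')=\tilde O(1)$.

**The algorithm.** It maintains an output prefix $z\in\mathbb R^i$ and a budget $\rho_i$, starting from $\rho_0=r-\eta/2$. It processes coordinate $i+1$ as follows.

1. For each $j$, draw $m$ points from $\gamma$ conditioned on $I_j$, and compute $\hat h(z,x)$ at each. Let $x_j$ be the point with the largest estimate, and let $\alpha_j$ be that estimate.
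2. Read $g_{i+1}$, and let $d_j$ be its distance to $I_j$.
3. Among indices with $d_j\le\rho_i$, choose one maximizing $\alpha_j+\sqrt{\rho_i^2-d_j^2}$. Output $x_j$ and set $\rho_{i+1}=\sqrt{\rho_i^2-d_j^2}$. If there is no such index, output $g_{i+1}$ and keep the budget.

The chosen distances have squares summing to at most $\rho_0^2$, and each coordinate moves by at most its chosen distance plus $\ell$. Hence $\|\tilde g-g\|\le\rho_0+\ell\sqrt n=r$. The number of queries is $nCmJ$, which is the stated bound.

**Lemma C.1.** *Given the past, with probability at least $1-\delta/n$, step 1 yields $\alpha_j\le h(z,x_j)$ for all $j$ and*

$$\sum_j\gamma(I_j)\Phi(\alpha_j)\ge\Phi(h(z)).\tag{4}$$

*Proof:* Let $\bar s_j$ be the mean of $s(z,\cdot)$ under $\gamma$ conditioned on $I_j$. By Markov's inequality, one draw has $s(z,x)>e^\xi\bar s_j$ with probability at most $e^{-\xi}$. All $m$ draws do so with probability at most $\delta'$.

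By a union bound, with probability at least $1-\delta/n$, every interval contains a draw with $s(z,x)\le e^\xi\bar s_j$ and every estimate satisfies (3). On this event, $\alpha_j\le h(z,x_j)$ and $\bar\Phi(\alpha_j)\le e^{3\xi}c_{i+1}\bar s_j$. Using (2) and $\theta\le c_{i+1}s(z)$,

$$1-\sum_j\gamma(I_j)\Phi(\alpha_j)\le\xi\theta+e^{3\xi}c_{i+1}s(z)\le(\xi+e^{3\xi})c_{i+1}s(z)\le c_is(z).$$

The left side is also at most $1$. It is therefore at most $\bar\Phi(h(z))$, which is (4). ∎

Condition on the past and on an outcome of step 1 satisfying Lemma C.1. The input $g_{i+1}$ is still standard Gaussian. Consider the planar set

$$E=\bigcup_{j:\,\alpha_j>-\infty}I_j\times(-\infty,\alpha_j].$$

By (4), $\gamma(E)\ge\Phi(h(z))$. Let $H(x)$ be the maximum in step 3 when $g_{i+1}=x$, with $H(x)=-\infty$ if no index is available. The closed $\rho_i$-neighborhood of $E$ is exactly $\{(x,t):t\le H(x)\}$. Theorem II.1 in dimension two gives

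$$\mathbb E\,\Phi(H(g_{i+1}))\ge\Phi(h(z)+\rho_i).$$

By Lemma C.1, the new prefix satisfies $h(\tilde g_{1:i+1})+\rho_{i+1}\ge H(g_{i+1})$.

Define $Y_i=\Phi(h(\tilde g_{1:i})+\rho_i)\in[0,1]$. We have shown that $\mathbb EY_{i+1}\ge\mathbb EY_i-\delta/n$. By Lemma B.1, $Y_0\ge\Phi(a+r-\eta)$, and $Y_n=0$ whenever $\tilde g\notin S$. Therefore

$$\mathbb P(\tilde g\in S)\ge\mathbb EY_n\ge\Phi(a+r-\eta)-\delta.\qquad∎$$

## Appendix D: Proof of Theorem V.2

Let $m=\lceil\log(1/\delta')/(\xi\theta)\rceil$, and choose $\delta'$ so that $(2m+1)\delta'\le\delta/n$.

**The algorithm.** Suppose the output prefixes are $z,z'\in\mathbb R^i$ and the next input is $\omega=v_{i+1}$. Draw $m$ standard Gaussian scalars $g$. Select one maximizing

$$\hat h(z,\omega+g)+\hat h(z',\omega-g),$$

and output $\omega+g$ and $\omega-g$. The outputs average to the input, and the number of queries is $2nmJ$.

As long as the radicand is nonnegative, let $\rho_i=\sqrt{(a-\eta)^2-\sum_{k\le i}v_k^2}$. We maintain the invariant

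$$h(z)+h(z')\ge2\rho_i.\tag{5}$$

It holds initially by Lemma B.1(i). At $i=n$ it forces both scores to be finite, so both outputs lie in $S$ by Lemma B.1(ii). It remains to show that a step with $\omega^2\le\rho_i^2$ preserves (5) with conditional probability at least $1-\delta/n$.

Write $\rho=\rho_i$ and $\rho'=\rho_{i+1}$, so that $\omega^2+\rho'^2=\rho^2$. Define

$$T(s)=\Phi(\Phi^{-1}(s)+\rho),\qquad k(z,x)=\psi(e^{2\xi}c_{i+1}s(z,x)).$$

Both scores in (5) are finite, so $Q=\bar\Phi(h(z))$ equals $c_is(z)$ and is at least $\theta$. The same holds for $Q'=\bar\Phi(h(z'))$.

By (2), the planar set $\{(x,t):t>k(z,x)\}$ has Gaussian measure at most $e^{-2\xi}Q$. Applying Theorem II.2 with the shift $(\omega,\rho')$ gives

$$\mathbb E_g\,\bar\Phi\big(k(z,\omega+g)-\rho'\big)\le T(e^{-2\xi}Q).\tag{6}$$

The same bound holds for $z'$, $-g$, and $Q'$. Moreover, (5) implies

$$T(Q)+T(Q')=\bar\Phi(h(z)-\rho)+\bar\Phi(h(z')-\rho)\le1.$$

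One of the two scores, say $h(z)$, is at least $\rho$. For $s\le Q$, we then have $\Phi^{-1}(s)\le-\rho$, so

$$T'(s)=\exp\big(-\rho\,\Phi^{-1}(s)-\rho^2/2\big)\ge1.$$

It follows that

$$T(e^{-2\xi}Q)\le T(Q)-(1-e^{-2\xi})Q\le T(Q)-\xi\theta.$$

Adding the two instances of (6), the nonnegative variable

$$V=\bar\Phi\big(k(z,\omega+g)-\rho'\big)+\bar\Phi\big(k(z',\omega-g)-\rho'\big)$$

has mean at most $1-\xi\theta$. By Markov's inequality, $V<1$ with probability at least $\xi\theta$. On that event,

$$k(z,\omega+g)+k(z',\omega-g)>2\rho'.$$

With probability at least $1-\delta/n$, one of the $m$ draws has this property and all $2m$ estimates satisfy (3). By the lower bound in (3), the selected estimates sum to more than $2\rho'$. By the upper bound, so do the true scores. This preserves (5), and a union bound over the $n$ steps completes the proof. ∎

## Appendix E: Proofs of Lemma V.5 and Theorem V.6

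*Proof of Lemma V.5:* Let $e_k=x_k-\tilde x_k$ and $v=\vec w-\tilde w$, with $\|v\|\le r$ and $v_k$ denoting the block for step $k$. Taylor's theorem gives

$$e_{k+1}=A_ke_k+\sigma B_kv_k+\Delta_k,\qquad\|\Delta_k\|\le\tfrac L2\big((1+G^2)\|e_k\|^2+\sigma^2r^2\big).$$

Since $e_0=0$, we have $e_k=\sum_{j<k}\Psi_{kj}(\sigma B_jv_j+\Delta_j)$. The terms involving $v$ sum to a vector of norm at most $\sigma\Gamma r$. If $\|e_j\|\le m$ for all $j<k$, the hypothesis therefore gives $\|e_k\|\le m$. By induction, the true trajectory stays in the given balls. ∎

*Proof of Theorem V.6:* In each case we construct, online, a decomposition $\vec w=\sum_j\mu_j\vec w^{(j)}$ with fixed nonnegative weights summing to one. The plan applies

$$\vec u=\sum_j\mu_j\,\pi_x(\vec w^{(j)}).$$

This is causal, and its first action is $\hat\pi(x)$. If every pair $(\pi_x(\vec w^{(j)}),\vec w^{(j)})$ lies in $\mathcal C$, then so does $(\vec u,\vec w)$ by convexity, and the plan recovers.

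(iii) Apply the splitter for $S_1$ to $\vec w$, and use its two outputs with equal weights.

(i) Apply the corrector for $S_\lambda$ to $\vec w$ with radius $r=(\lambda-1)(a-\eta)$, obtaining $\tilde g$. The vector $v=(\vec w-\tilde g)/(\lambda-1)$ has norm at most $a-\eta$. Apply the splitter for $S_\lambda$ to $v$. Then

$$\vec w=\frac1\lambda(\lambda\tilde g)+\frac{\lambda-1}{2\lambda}(\lambda y)+\frac{\lambda-1}{2\lambda}(\lambda y').$$

Run each algorithm with slack $\delta/2$. All of $\tilde g,y,y'$ then lie in $S_\lambda$, except with probability at most

$$\bar\Phi(a+r-\eta)+\delta=\bar\Phi(\lambda(a-\eta))+\delta.$$

(ii) On reading a scalar entry $\omega$ of $\vec w$, independently for each $j\le M$, draw a sign with mean $\omega$ and multiply it by the absolute value of a fresh standard Gaussian. This produces sequences $g^1,\ldots,g^M$.

By (B), each sign is unbiased given the earlier entries and earlier draws. Hence each $g^j$ has law $\gamma$, although the sequences are dependent.

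Given $\vec w$, the sequences are independent with mean $\vec w/\nu$, and their entries are sub-Gaussian with an absolute constant. Apply Hoeffding's inequality for sub-Gaussian variables and a union bound over coordinates. For a suitable $M=O(n\eta^{-2}\log(2n/\delta))$, with probability at least $1-\delta/3$,

$$\Big\|\frac{\vec w}{\nu}-\frac1M\sum_jg^j\Big\|\le\eta.\tag{7}$$

Let $r=(\lambda-1)(a-\eta)-\eta$, which is nonnegative by the hypotheses. Apply a corrector for $S_{\nu\lambda}$ to each $g^j$, with radius $r$ and slack $\delta/(3M)$, obtaining $\tilde g^j$. Define

$$v=\frac1{\lambda-1}\Big(\frac{\vec w}{\nu}-\frac1M\sum_j\tilde g^j\Big).$$

On the event (7), $\|v\|\le(r+\eta)/(\lambda-1)=a-\eta$. Apply the splitter for $S_{\nu\lambda}$ to $v$ with slack $\delta/3$. Then

$$\vec w=\sum_{j=1}^M\frac1{\lambda M}(\nu\lambda\tilde g^j)+\frac{\lambda-1}{2\lambda}(\nu\lambda y)+\frac{\lambda-1}{2\lambda}(\nu\lambda y').$$

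Since $a+r-\eta=\lambda(a-\eta)-\eta$, a union bound gives the stated failure probability. ∎

## Appendix F: Proof of Theorem VI.1

*Lower bound.* Here $n=d$. Start at the origin. Let the learned action produce $x_1=w_0$, and let $\pi_{\text{inv}}$ use a parking action that leaves the state fixed. Take $\mathcal X_{\text{inv}}=\mathcal X_{\text{safe}}$. For a unit vector $\zeta$, let the unsafe set be

$$D_\zeta=\{w:\langle w,\zeta\rangle\ge b,\ \|w\|\le\sqrt n+2b\}.$$

Let the certifier accept exactly the points at distance greater than $r$ from $D_\zeta$. Gaussian concentration of the norm and $b\ge2$ give

$$\gamma(D_\zeta)\ge\bar\Phi(b)-e^{-2b^2}\ge\bar\Phi(b)/2=2\epsilon.$$

A sound check therefore accepts with probability at most $1/2$ on each such instance.

A rejected point $z$ satisfies $\|z\|\le\sqrt n+3b$ and $\langle z,\zeta\rangle\ge b-r$. For $\zeta$ uniform on the sphere, the cap bound [20] states that $\mathbb P(\zeta_1\ge s)\le e^{-ns^2/2}$ for $s\ge0$. So any fixed $z$ is rejected with probability at most

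$$\exp\Big(-\frac{n(b-r)^2}{2(\sqrt n+3b)^2}\Big)\le\exp\Big(-\frac{(b-r)^2}2+\frac{3b^3}{\sqrt n}\Big)\le e^{1-(b-r)^2/2}.$$

Run the check on the instance with no unsafe states, where the certifier accepts everything. Its queries are independent of $\zeta$. With probability at least $3/4-Ke^{1-(b-r)^2/2}$, it accepts and none of its queries would be rejected for $D_\zeta$. On that event it behaves identically on both instances.

For some $\zeta$, the check thus accepts with at least this probability. Soundness forces $K\ge e^{(b-r)^2/2}/(4e)$, and $4e<11$.

*Upper bound.* Take $\eta=1/b$, $a=b-r+4/b$, and $\delta=\epsilon/2$. Since $\bar\Phi(b+s)\le e^{-bs}\bar\Phi(b)$ for $s\ge0$,

$$\bar\Phi(a+r-\eta)=\bar\Phi(b+3/b)\le4e^{-3}\epsilon<\epsilon/2.$$

Theorem V.4 therefore gives an $(a,\epsilon)$-amplifier, and Appendix A bounds the per-step risk by $\epsilon$. Finally,

$$1/\bar\Phi(a)=O\big((1+a)e^{a^2/2}\big)=O\big(b\,e^{(b-r)^2/2}\big),\qquad b=O\big(\sqrt{\log(1/\epsilon)}\big).$$

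Substituting into (1), with $\epsilon$ in place of $\epsilon_t$, gives the stated number of queries. ∎
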